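# Linear Speed-Up from Random Neighbors in Multi-Agent Multi-Armed Bandit Problems, and a Separation of Stochastic from Deterministic Communication Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $n$ agents who face the same $K$-armed bandit for $T$ rounds and exchange no messages. In each round an agent selects on average $\gamma$ neighbors, and sees only the options they have just chosen and the rewards they have just received. We determine, up to a factor of order $\log K$, how the worst-case regret depends on $n$ and on $\gamma\ge2$.

One random neighbor per round gives an average regret of $O(\sqrt{T(1+K/n)\log K})$ for arbitrary bounded rewards. Unrestricted communication improves on this by at most a factor of order $\sqrt{\log K}$. For stochastic rewards with a known gap, the same rule gives logarithmic regret, with the same speed-up, on any connected spatial graph.

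When rewards may react to the agents' past choices, two random neighbors on average give the square-root bound to every individual agent. In contrast, every deterministic rule for selecting neighbors, however adaptive, leaves a regret of $\Omega(\sqrt{KT/(\gamma\log K)})$ regardless of the number of agents. The same lower bound holds for any random rule whose outcomes are disclosed after each round.

## I. Introduction

This paper concerns a multi-armed bandit (MAB) problem in which a team of agents learns by watching one another. We use the communication model of Pankayaraj, Maithripala and Berg [1], [2]. In every round each agent decides which few agents to watch, and learns their current options and rewards. No estimates, distributions or earlier observations are transmitted.

In [1] an upper confidence bound (UCB) policy is shown to have logarithmic regret under any communication protocol. Simulations there indicate that regret falls as the number of neighbors grows, and that neighbors selected by a UCB rule are more useful than those of an Erdős–Rényi (ER) graph. The explicit regret bound, however, is that of an isolated agent. This leaves two questions. Is the benefit of cooperation limited by the number of neighbors or by the size of the team? How should the neighbors be selected?

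For one agent, the optimal regret grows logarithmically under stochastic rewards [3] and as $\sqrt{KT}$, up to a logarithmic factor, under arbitrary rewards [4]. A team has a *linear speed-up* if each member's regret is that of a single agent facing about $1+K/n$ options.

With instantaneous sharing and stochastic rewards, the known gain of symmetric UCB policies is governed by neighborhood size [5], [6]. Larger gains have been obtained with designated leaders [5] or with gossiped recommendations [7]. For arbitrary rewards, Cesa-Bianchi, Gentile, Mansour and Minora [8] let agents transmit and relay their sampling distributions. On the complete graph they obtain an average regret of $O(\sqrt{T(1+K/n)\log K})$. Bar-On and Mansour [9] obtain individual regret $\widetilde O(\sqrt{T(1+K/\gamma)})$ at degree $\gamma$. Yi and Vojnović [10] refine this and report a lower bound of the same order on fixed graphs. These algorithms all use messages, as does the recent method of [11].

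Closest to our setting are the memoryless imitation dynamics of [12], [13]. Lazarsfeld and Alistarh [13] use one random neighbor per round. For arbitrary rewards their guarantee requires $T=O(\log n)$, and they show that their rule has linear regret once $T$ is roughly $\sqrt n$.

We answer the two questions as follows.

1. One random neighbor suffices for a linear speed-up. A simple imitation rule with memory attains the complete-graph bound of [8] for every horizon $T\ge K$, with no messages and no leader (Theorem 1). It also gives logarithmic regret under motion constraints (Theorem 2).
2. If rewards react to past choices, a linear speed-up can still be guaranteed to every individual agent, using two random neighbors on average (Theorem 3).
3. That guarantee requires neighbors to be selected randomly and privately. Otherwise the speed-up is at most of order $(\gamma+1)\log K$ for every policy, including policies that encode messages in their choices (Theorem 4).

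To our knowledge these are the first results of each kind in this model.

Several ingredients are borrowed. The update is the learning rule of Cross [14], [15], applied to another agent's experience as in proportional imitation [16]. A small uniform term cancels its variance, much as the bias does in Exp3.P [4]; see also [17] on biasing linear updates. The lower bound uses the orthogonal adversary of [18] and the repeated blocks of [19]. It is related to the bound of Shamir [20], in which a learner receives a few bits about the current reward vector. Here those bits may depend on the entire past of the team. A gap between oblivious and adaptive adversaries is also known under memory constraints [21].

Section II defines the problem. Section III presents the policies and their regret analysis. Section IV compares the communication protocols. The proofs of the lemmas and theorems are in the appendix.

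## II. The Decentralized Multi Agent Multi Armed Bandit Problem

There are $n\ge2$ agents, $K\ge2$ options and $T\ge K$ rounds. Logarithms are natural. We write $u$ for the uniform distribution on the options and $e_i$ for the point mass at option $i$.

In round $t$, agent $j$ chooses an option $\varphi_j^t$, or abstains and receives zero. It also chooses a set of agents $\mathcal N_j^t$ containing $j$. It then sees the *record* $(\varphi_k^t,X^t_{\varphi_k^t})$ of each $k\in\mathcal N_j^t$. Its *view* $V_j^t$ consists of its own choices and all the records it has seen through round $t$.

**Assumption 1.**

(a) Every agent who chooses option $i$ in round $t$ receives the same reward $X_i^t\in[0,1]$.

(b) Except in Theorem 2, the spatial graph is fully connected, so every option is always available.

(c) An environment, with its own random seed, fixes the vector $X^t$ without seeing the choices of round $t$. It is of one of three types:

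- *oblivious*, if $X^t$ does not depend on the agents' behavior;
- *reactive*, if $X^t$ may depend on all earlier rewards and chosen options;
- *informed*, if $X^t$ may also depend on the earlier neighbor sets.

Each class contains the preceding one. Bounded non-stationary stochastic rewards, as in [1], are oblivious. Reactive rewards model, for example, a resource that is depleted by use, or an opponent who observes where the agents go.

**Definition 1.** In a *decentralized policy* the agents have independent private seeds $\omega_j$, and $(\varphi_j^t,\mathcal N_j^t)$ is a function of $\omega_j$ and $V_j^{t-1}$. The policy has *expected connectivity* at most $\gamma$ if, for every $j$ and in every environment,
$$\mathbb E\sum_{t=1}^T\big(|\mathcal N_j^t|-1\big)\le\gamma T .$$
Its communication protocol is *deterministic* if $\mathcal N_j^t$ is a function of $V_j^{t-1}$ alone. The options may still be chosen at random.

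Fixed graphs and prearranged schedules are deterministic protocols. So is the UCB communication rule of [1] when ties are broken in a fixed order. By the *ER protocol* we mean that each $k\ne j$ belongs to $\mathcal N_j^t$ with probability $\gamma/(n-1)$, independently over ordered pairs and rounds.

A small example shows why the three classes differ. Suppose agent 1 always repeats the last choice of agent 2. A reactive environment can then give agent 1 zero in every round after the first. Suppose instead that agent 1 tosses a private coin to decide whether to watch and copy agent 2 or agent 3. A reactive environment then knows only that one of two options is coming. An informed environment knows which.

The *self regret* of agent $j$ and the *network regret* per agent are
$$R_j=\mathbb E\Big[\max_i\sum_{t=1}^TX_i^t-\sum_{t=1}^TX^t_{\varphi_j^t}\Big],\qquad \bar R=\frac1n\sum_{j=1}^nR_j .$$
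Our upper bounds are expressed through
$$\rho(m)=\sqrt{T(1+K/m)\log K}.$$

Two known facts give the benchmark. For an absolute constant $c_1>0$ and $T\ge K\ge2$:

- **(F1)** If the $X_i^t$ are independent fair bits, then $\mathbb E\max_i\sum_tX_i^t\ge T/2+c_1\sqrt{T\log K}$ (see [22]).
- **(F2)** A learner who observes $n\le K$ of the rewards in each round, including that of the option it plays, has regret at least $c_1\sqrt{KT/n}$ in some oblivious environment [23].

Such a learner can simulate the whole team and follow a randomly chosen member. Hence, even with unrestricted communication, some oblivious environment forces
$$\bar R=\Omega\big(\sqrt{T(K/n+\log K)}\big).\tag{1}$$
The quantity $\rho(n)$ exceeds this by a factor $O(\sqrt{\log K})$, and by a constant factor when $n\ge K$.

## III. Imitation Based Decentralized Policies

Both policies have a step size $\eta_t$ and a mixing rate $\theta_t$. Throughout,
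$$\kappa=24(1+K/n),\qquad \theta_t=8\eta_t^2K/n .$$
Except in Theorem 2 the step size is the constant
$$\eta=\sqrt{\frac{2\log K}{\kappa T}},\tag{2}$$
which satisfies $\kappa\eta^2\le1$.

### A. Option Selection by Imitation

**Definition 2 (Imitation policy).** Agent $j$ keeps a distribution $q_j^t$, with $q_j^1=u$, and draws $\varphi_j^t$ from it. Independently, with probability $\alpha\in(0,1]$, it consults an agent $k$ drawn uniformly from $\{1,\dots,n\}$. It sets $I=\varphi_k^t$ and $Y=X_I^t$. If it consults nobody, it sets $Y=0$. It then updates
$$q_j^{t+1}=(1-\theta_t)\big[q_j^t+\eta_tY(e_I-q_j^t)\big]+\theta_tu.\tag{3}$$

With $\alpha=1$ the agent watches at most one other agent per round. The rule contains no importance weights, so the agent never needs to know the probability with which its neighbor acted.

The policy also runs over the ER protocol. Whenever agent $j$ has at least one other neighbor, it consults itself with probability $1/n$, and otherwise a uniformly chosen other neighbor. This realizes Definition 2 with $\alpha\ge1-e^{-\gamma}$.

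### B. Communication Policy for Reactive Rewards

The imitation policy controls the average of the distributions $q_j^t$. Each individual $q_j^t$ also carries its own sampling noise, which a reactive environment may infer from the agent's choices.

The next policy removes this leak. Each choice is made from observations collected for that choice alone, so earlier choices reveal nothing about which observations will be used.

**Definition 3 (Replay policy).** Before play begins, agent $j$ draws an independent *script* for each round $t$. It scans $s=t-1,t-2,\dots,1$, and at each $s$ independently does one of the following:

- with probability $\theta$, it writes UNIFORM$(i)$ and stops;
- with probability $(1-\theta)\eta/2$, it writes COPY$(s,k)$ and stops;
- with probability $(1-\theta)\eta/2$, it writes TEST$(s,k,v)$ and continues;
- otherwise it writes nothing and continues.

Here $i$ is a uniform option, $k$ is a uniform agent, and $v$ is uniform on $(0,1)$. A scan that has not stopped ends with UNIFORM$(i)$.

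The set $\mathcal N_j^s$ consists of $j$ and every $k$ for which the pair $(s,k)$ occurs in one of its scripts.

In round $t$ the agent reads script $t$ in order and chooses the first option it yields. UNIFORM$(i)$ yields $i$, and COPY$(s,k)$ yields $\varphi_k^s$. TEST$(s,k,v)$ yields $\varphi_k^s$ if $v\le X^s_{\varphi_k^s}$, and nothing otherwise.

### C. Regret Analysis

All the upper bounds come from one estimate.

**Lemma 1.** Let $(\mathcal F_t)$ be a filtration. Let $X^t$ and the distributions $q_1^t,\dots,q_n^t$ be $\mathcal F_t$-measurable, and put $p^t=\frac1n\sum_jq_j^t$. Suppose that $p^1=u$, that $\kappa\eta_t^2\le1$, and that
$$p^{t+1}=\frac{1-\theta_t}{n}\sum_{j=1}^n\big[q_j^t+\eta_tY_j^t(e_{I_j^t}-q_j^t)\big]+\theta_tu .\tag{4}$$
Suppose also that, conditionally on $\mathcal F_t$:

(a) each $I_j^t$ has law $p^t$, and $\mathbb P(I_j^t=I_l^t=i)\le(p_i^t)^2+p_i^t/n$ for $j\ne l$;

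(b) $Y_j^t\in[0,1]$ has mean $\beta+\alpha X^t_{I_j^t}$ given $I_j^t$, for constants $\beta\ge0$ and $\alpha\in(0,1]$.

Put $\mu_i^t=\alpha\eta_t(X_i^t-\langle p^t,X^t\rangle)$. Then
$$\mathbb E\Big[\frac1{p_i^{t+1}}\,\Big|\,\mathcal F_t\Big]\le\frac{1-\mu_i^t+\kappa\eta_t^2}{p_i^t}.\tag{5}$$
With the step size (2),
$$\mathbb E\max_i\sum_{t=1}^T\big(X_i^t-\langle p^t,X^t\rangle\big)\le\frac{14\rho(n)}{\alpha}.\tag{6}$$

**Theorem 1.** The imitation policy satisfies $\bar R\le14\rho(n)/\alpha$ in every informed environment. In every oblivious environment it satisfies $R_j\le14\rho(n)/\alpha$ for every agent $j$.

We next turn to the motion constraints of [1]. The options are the vertices of a known connected graph of diameter $\bar\tau$. In each round an agent may cross one edge and then sample the vertex it occupies.

Divide time into slots of $\bar\tau$ rounds. At the start of a slot, an agent draws a *target* from its current distribution. It walks there by a shortest path and samples the target for the rest of the slot. It applies (3) once per slot, using the records of the slot's last round.

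**Theorem 2.** Suppose the rewards are oblivious and independent across rounds. Suppose that $\mathbb EX_{i_*}^t-\mathbb EX_i^t\ge\Delta$ for all $t$ and all $i\ne i_*$, where $\Delta>0$ is known. Put
$$L=\lceil8\kappa/(\alpha\Delta)^2\rceil,\qquad s_0=\lceil L\log K\rceil,$$
and in slot $s$ use the step size
$$\eta_s=\frac{4}{\alpha\Delta\,(L+\max\{s-s_0,0\})}.$$
Then the expected number $N$ of suboptimal targets drawn by any given agent $j$ satisfies
$$N\le\frac{800\,(1+K/n)\log T}{\alpha^2\Delta^2}.$$
Its regret against $i_*$, including the rounds lost to travel, satisfies
$$\mathbb E\sum_{t=1}^T\big(X_{i_*}^t-X^t_{\varphi_j^t}\big)\le\bar\tau\,(1+2N).$$

**Remark 1.** The explicit bound of [1] allows each agent of order $K\Delta^{-2}\log T$ suboptimal selections. Theorem 2 reduces this by a factor of order $\min\{n,K\}$ with a single neighbor. Unlike [1], it requires bounded rewards and a known lower bound on the gap.

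**Theorem 3.** The replay policy has expected connectivity at most $2$. In every reactive environment it satisfies
$$R_j\le28\rho(n)\quad\text{for every agent } j.$$
Let $d=\lceil\log(64nT^2)\rceil$. The bound $R_j\le28\rho(n)+2$ can be attained with at most $d$ other neighbors in every round. It can also be attained over the ER protocol with $\gamma\ge8d$.

The proof shows more than a regret bound. Under the replay policy, the choices of the team have exactly the same joint law as if every agent saw every record and sampled independently from a common distribution updated by (4).

The lower bound rests on a geometric fact. If a plane carries little information about a random sign vector, then some bounded vector is orthogonal to the plane and still strongly correlated with the sign vector.

**Lemma 2.** Let $m\ge250$ and let $z$ be uniform on $\{-1,1\}^m$. Let $V$ be a random variable whose mutual information with $z$ is at most $m/10$. Let $W\subseteq\mathbb R^m$ be a subspace of dimension at most two that is determined by $V$. Then
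$$\mathbb E\max\{\langle z,x\rangle:\ x\in[-1,1]^m,\ x\perp W\}\ge m/16 .$$

**Theorem 4.** There is an absolute constant $c>0$ with the following property. For every $n$, every decentralized policy of expected connectivity at most $\gamma$, and every agent $j$, some informed environment with rewards in $\{0,1\}$ forces
$$R_j\ge c\sqrt{T\Big(\log K+\frac{K}{(\gamma+1)\log K}\Big)} .$$
If the communication protocol is deterministic, the environment can be taken to be reactive.

**Remark 2.** The proof places no restriction on how the other agents use the past. They may know every earlier reward and give up their own rewards in order to signal to agent $j$.

**Remark 3.** Theorem 3 cannot be extended to all spatial graphs if the environment sees the agents' positions. Suppose no vertex is adjacent to all the others. Give reward zero to the vertices that agent $j$ can reach in the coming round, and reward one to the rest. The agent earns nothing, while some option earns at least $T/K$.

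## IV. Comparison of the Communication Protocols

The preceding bounds allow the protocols to be compared analytically.

**Corollary 1.** Let $\gamma$ be an integer with $2\le\gamma\le n-1$. Among policies of expected connectivity at most $\gamma$, the minimax regret is as follows, up to a factor $O(\log K)$.

| Criterion | Environment | Protocols allowed | Minimax regret |
|---|---|---|---|
| $\bar R$ | any of the three classes | all | $\sqrt{T(1+K/n)}$ |
| $\max_jR_j$ | oblivious or reactive | all | $\sqrt{T(1+K/n)}$ |
| $\max_jR_j$ | reactive | deterministic | $\sqrt{T(1+K/\gamma)}$ |
| $\max_jR_j$ | informed | all | $\sqrt{T(1+K/\gamma)}$ |

The first two rows follow from (1) and Theorems 1 and 3. The lower bounds in the last two rows are Theorem 4.

For the remaining upper bounds, split the team into $\lceil n/(\gamma+1)\rceil$ groups of nearly equal size. Each group has between $(\gamma+1)/2$ and $\gamma+1$ members, who all watch one another. They can therefore compute a common distribution by (4), with $n$ replaced by the group size, $q_j^t=p^t$, $I_j^t=\varphi_j^t$ and $Y_j^t=X^t_{\varphi_j^t}$. They sample from it independently. Lemma 1 gives $R_j\le14\rho((\gamma+1)/2)$ in every informed environment.

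To see the size of the separation, take reactive rewards, $n\ge K$, and $\gamma=8d\le n-1$. The ER protocol permits a self regret of $O(\sqrt{T\log K})$, the rate of a learner who sees all $K$ rewards. Every deterministic protocol of the same connectivity has worst-case self regret
$$\Omega\left(\sqrt{\frac{KT}{\log K\,\log(nT)}}\right).$$

In the worst case, therefore, random neighbors are polynomially better than any deterministic selection rule. This does not conflict with the simulations in [1], which fix a UCB sampling policy and Gaussian rewards.

## V. Conclusion

Watching one random teammate per round gives a team almost the full benefit of unrestricted communication. Neither messages nor a careful selection of neighbors can improve its worst-case network regret by more than a factor of order $\sqrt{\log K}$.

When rewards react to the agents, each individual can still obtain this benefit, provided that its neighbors are selected randomly and privately. If the selection is predictable or disclosed, the number of neighbors takes the place of the size of the team.

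We have not closed the logarithmic gaps in Corollary 1. We also do not know whether Theorem 3 holds under a constant cap on the number of neighbors in every round, or over ER graphs of constant degree.

## Appendix

### A. Regret Upper Bounds

**Proof of Lemma 1.** Fix $i$ and $t$, condition on $\mathcal F_t$, and drop the index $t$. Write $p=p_i^t$, $p'=p_i^{t+1}$ and $\mu=\mu_i^t$. The condition $\kappa\eta^2\le1$ gives $|\mu|\le\eta\le1/4$ and $\theta\le1/3$.

Define
$$F=\frac1n\sum_jY_j\mathbb I_{\{I_j=i\}},\qquad G=\frac1n\sum_jY_jq_j(i),\qquad U=\frac{\eta(F-G)}p,$$
and put $a=\theta/(Kp)=8\eta^2/(np)$. Then (4) gives
$$p'=(1-\theta)p(1+U)+pa\ge(1-\theta)\,p\,(1+a+U).$$

We have $F\ge0$ and $0\le G\le p$, so $U\ge-1/4$. By (a) and (b),
$$\mathbb EF=p(\beta+\alpha X_i),\qquad \mathbb EG=p\big(\beta+\alpha\langle p^t,X\rangle\big),$$
and hence $\mathbb EU=\mu$. By (a), $\mathbb EF^2\le p^2+2p/n$. Since $(F-G)^2\le F^2+G^2$,
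$$2\,\mathbb EU^2\le4\eta^2+\frac{4\eta^2}{np}=4\eta^2+\frac a2 .$$

Now use the identity
$$\frac1{1+a+U}=\frac1{(1+a)^2}\Big(1+a-U+\frac{U^2}{1+a+U}\Big)$$
together with $1+a+U\ge1/2$. Put $h=1-\mu+4\eta^2$, which lies in $[3/4,3/2]$. We obtain
$$\mathbb E\frac1{1+a+U}\le\frac{h+3a/2}{1+2a}\le h .$$
Therefore
$$\mathbb E\frac p{p'}\le\frac h{1-\theta}\le h(1+2\theta)\le1-\mu+4\eta^2+3\theta\le1-\mu+\kappa\eta^2 .$$
This is (5).

For constant $\eta$, put
$$Z_t=\frac1{p_i^{t+1}}\exp\sum_{s\le t}(\mu_i^s-\kappa\eta^2).$$
By (5) and $1+y\le e^y$, we have $\mathbb E[Z_t\mid\mathcal F_t]\le Z_{t-1}$. Thus $\mathbb EZ_T\le Z_0=K$. Using $p_i^{T+1}\le1$ and summing over $i$,
$$\mathbb E\exp\Big(\max_i\sum_t\mu_i^t\Big)\le K^2e^{\kappa\eta^2T}.$$
By Jensen's inequality, the left side of (6) is at most
$$\frac{2\log K+\kappa\eta^2T}{\alpha\eta}=\frac{2\sqrt{48}\,\rho(n)}{\alpha}\le\frac{14\rho(n)}\alpha .\qquad\blacksquare$$

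**Proof of Theorem 1.** Let $\mathcal F_t$ contain $X^t$ and everything that happened before round $t$. Represent the consultations by independent uniform agents $k_j$ and independent Bernoulli variables $\xi_j$ of mean $\alpha$. Put $I_j=\varphi^t_{k_j}$ and $Y_j=\xi_jX^t_{I_j}$. Averaging (3) over $j$ gives (4), and condition (b) holds with $\beta=0$.

Given $\mathcal F_t$, the choices $\varphi_k^t$ are independent with laws $q_k^t$. So $I_j$ has law $p^t$, and for $j\ne l$,
$$\mathbb P(I_j=I_l=i\mid\mathcal F_t)=\frac1{n^2}\Big(\sum_{k\ne k'}q_k^t(i)q_{k'}^t(i)+\sum_kq_k^t(i)\Big)\le(p_i^t)^2+\frac{p_i^t}n .$$
This is condition (a). The average reward of the agents in round $t$ has conditional mean $\langle p^t,X^t\rangle$. Hence $\bar R$ equals the left side of (6).

In an oblivious environment the agents are exchangeable given the reward sequence. So $R_j=\bar R$ for every $j$. $\blacksquare$

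**Proof of Theorem 2.** Index time by slots. Put $\delta=\alpha\Delta$ and $\ell_s=L+\max\{s-s_0,0\}$. Then
$$\delta\eta_s=\frac4{\ell_s},\qquad \kappa\eta_s^2\le\frac{2L}{\ell_s^2}\le\frac2{\ell_s}\le1 .$$
Every agent samples its target in the last round of a complete slot. So (5) holds at the level of slots, by the verification in the preceding proof.

The reward vector used in slot $s$ is independent of $p^s$. Hence
$$\mathbb E[\mu_{i_*}^s\mid p^s]\ge\delta\eta_s(1-p^s_{i_*}).$$
Let $v_s=\mathbb E[1/p^s_{i_*}]-1\ge0$. Taking expectations in (5) gives
$$v_{s+1}\le(1-\delta\eta_s+\kappa\eta_s^2)v_s+\kappa\eta_s^2\le\Big(1-\frac2{\ell_s}\Big)v_s+\frac{2L}{\ell_s^2}.$$

For $s<s_0$ this reads $v_{s+1}-1\le(1-2/L)(v_s-1)$. Since $v_1=K-1$ and $s_0-1\ge(L/2)\log K$, we get $v_{s_0}\le2$.

For $s\ge s_0$, induction gives $v_s\le2L/\ell_s$, because
$$\Big(1-\frac2\ell\Big)\frac{2L}\ell+\frac{2L}{\ell^2}=\frac{2L(\ell-1)}{\ell^2}\le\frac{2L}{\ell+1}.$$

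By exchangeability, a given agent draws a suboptimal target in slot $s$ with probability $\mathbb E[1-p^s_{i_*}]\le\min\{1,v_s\}$. There are at most $T$ slots, so
$$N\le s_0+2L\log(1+T/L)\le4L\log T .$$
The first claim follows from $L\le193(1+K/n)/\delta^2$.

A slot causes no regret if its target and the preceding target are both $i_*$. The expected number of other slots is at most $1+2N$, and each costs at most $\bar\tau$. $\blacksquare$

**Proof of Theorem 3.** *Connectivity.* At each step a scan stops with probability at least $\eta/2$. So script $t$ names an agent for round $s<t$ with probability at most $\eta(1-\eta/2)^{t-1-s}$. Let $M_j^s$ be the number of scripts of agent $j$ that do so. It is a sum of independent Bernoulli variables, and summing over $t$ gives $\mathbb EM_j^s\le2$. Clearly $|\mathcal N_j^s|-1\le M_j^s$.

*The law of the choices.* Let $\mathcal F_t$ be generated by the environment's seed and by all agents' scripts for rounds before $t$. The choice $\varphi_j^s$ is a function of script $s$ of agent $j$ and of earlier options and rewards. A reactive environment uses only its seed and earlier options and rewards. By induction, $X^1,\dots,X^t$ and all options chosen before round $t$ are $\mathcal F_t$-measurable. The $n$ scripts for round $t$ are independent of one another and of $\mathcal F_t$. This is the only step that needs the neighbor sets to be hidden.

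Fix the earlier options and rewards, and let $p^t$ be the law of the option yielded by a fresh script for round $t$. Then $p^1=u$. Conditioning on the first step of a scan for round $t+1$ gives
$$p^{t+1}=\theta u+(1-\theta)\Big[(1-\eta)p^t+\frac\eta n\sum_{k=1}^n\big(Y_k^te_{\varphi_k^t}+(1-Y_k^t)p^t\big)\Big],$$
where $Y_k^t=(1+X^t_{\varphi_k^t})/2$. This is (4) with $q_k^t=p^t$ and $I_k^t=\varphi_k^t$.

Given $\mathcal F_t$, the choices $\varphi_k^t$ are independent with law $p^t$. So condition (a) holds, and condition (b) holds with $\alpha=\beta=1/2$. Each individual agent has conditional mean reward $\langle p^t,X^t\rangle$. Hence (6) gives $R_j\le28\rho(n)$.

*A cap on the neighbors.* We have
$$\mathbb P(M_j^s\ge d)\le e^{-d}\,\mathbb Ee^{M_j^s}\le e^{2(e-1)-d}\le32e^{-d}.$$
If $M_j^s>d$, let agent $j$ watch nobody else and act arbitrarily from round $s$ on. This changes the run with probability at most $32nTe^{-d}$.

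*The ER protocol.* By the Chernoff bound, agent $j$ has fewer than $d$ other neighbors in round $s$ with probability at most $e^{-\gamma/8}\le e^{-d}$.

Suppose it has at least $M_j^s$ other neighbors. It takes the distinct agents other than $j$ that its scripts name for round $s$, and renames them by a uniformly random injection into its set of other neighbors. Given its size, that set is a uniformly random subset of the other agents. The renamed labels are therefore again independent and uniform, and independent of the remaining contents of the scripts.

If it has too few neighbors, the agent acts arbitrarily from then on. For the analysis, leave the labels unchanged in this case. The resulting scripts have the law of Definition 3. The actual run agrees with the run they define, except with probability at most $33nTe^{-d}\le1/T$.

In both variants the realized regret lies in $[-T,T]$, so its expectation changes by at most $2$. $\blacksquare$

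### B. Regret Lower Bound

**Proof of Lemma 2.** By linear programming duality, the maximum equals $\min_{w\in W}\|z-w\|_1$. Let $E$ be the event that this is at most $m/8$.

First fix $W$. The equations $w_i=0$ cut a plane into at most $2m$ sectors, $2m$ rays and the origin. So the vectors of $W$ have at most $4m+1$ sign patterns in $\{-1,0,1\}^m$. On $E$, the vector $z$ differs from one of these patterns in at most $m/8$ coordinates.

If $z$ were independent of $V$, Hoeffding's inequality would therefore bound the probability of $E$ by
$$(4m+1)e^{-9m/32}\le e^{-m/4}.$$

Apply the data processing inequality to the indicator of $E$, comparing the joint law of $(z,V)$ with the product of its marginals. This gives
$$\mathbb P(E)\,\frac m4-\log2\le\frac m{10}.$$
Hence $\mathbb P(E)\le1/2$. The maximum is nonnegative and exceeds $m/8$ off $E$, which proves the claim. $\blacksquare$

**Proof of Theorem 4.** With binary rewards a record takes at most $2K+1$ values. Put
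$$b=\log(2K+1),\qquad B=\Big\lfloor\frac{10^{-6}K}{(\gamma+1)b}\Big\rfloor,\qquad m=\lceil K/6\rceil,\qquad r=10^{-3}\sqrt{BT}.$$
If $B=0$, then $K/((\gamma+1)\log K)$ is bounded by an absolute constant, and the claim follows from (F1). So assume $B\ge1$. Then $m\ge250$, and $T\ge K$ gives $B\le r$.

*Step 1: the law of the agent's next choice.* Fix any environment with binary rewards, and fix all seeds other than $\omega_j$. The event $\{V_j^{t-1}=v\}$ is then either empty, or is the event that $\omega_j$ reproduces the choices recorded in $v$.

Consequently, given the other seeds and the whole past, the law of $(\varphi_j^t,\mathcal N_j^t)$ is a function of $V_j^{t-1}$ that depends only on the policy. Let $q^t(i)$ be the resulting probability of choosing option $i$.

An informed environment knows $V_j^{t-1}$ and can compute $q^t$. If the protocol is deterministic, a reactive environment can do so too. It reconstructs the sets $\mathcal N_j^s$ and the views one round at a time from the options and rewards.

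*Step 2: the environment.* In round $t$ the environment selects $x^t\in[-1,1]^K$. It then draws independent Bernoulli rewards with means $(1+x_i^t)/2$. Let $S$ be the running sum of the vectors $x^t$.

Divide time into $H=\lfloor T/B\rfloor\ge T/(2B)$ blocks of $B$ rounds, followed by a remainder. Call a block *live* if $\max_iS_i<r$ at its start. Outside live blocks put $x^t=0$.

At the start of a live block, put $g_i=e^{S_i/r}$ and let $J$ index the $m$ largest of these values. Draw a fresh $z$ uniformly from $\{-1,1\}^J$. In each round of the block, let $x^t$ maximize $\langle z,x\rangle$ over all $x\in[-1,1]^K$ that are supported on $J$ and satisfy
$$\langle q^t,x\rangle=0,\qquad\langle g,x\rangle=0 .\tag{7}$$
Break ties by a fixed rule. The first constraint makes the agent's expected reward at most $1/2$ in every round.

*Step 3: a potential.* Let $\Phi=\sum_ie^{S_i/r}$. Let $D$ be the sum of the $x^t$ over a live block, so that $|D_i|\le B\le r$. For $y\ge-1$ we have $e^y\ge1+y+y^2/3$. By the second constraint in (7), the block therefore increases $\Phi$ by at least
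$$\sum_{i\in J}\frac{g_iD_i^2}{3r^2}\ge0 .$$
Also $\max_iS_i$ never exceeds $r+B\le2r$. Thus $K\le\Phi\le e^2K$ at every block boundary.

At the start of a live block every $g_i$ is at most $e$. If fewer than $m$ of them were at least $1/2$, we would have $\Phi<eK/6+K/2<K$. So $g_i\ge1/2$ on $J$. By the Cauchy–Schwarz inequality, the increase of $\Phi$ over the block is at least
$$\frac{\|D\|_2^2}{6r^2}\ge\frac{\langle z,D\rangle^2}{6mr^2}.\tag{8}$$

*Step 4: what the agent learns within a block.* Call a block *quiet* if, given the history at its start, the expected value of $\sum_t|\mathcal N_j^t|$ over the block is at most $8(\gamma+1)B$. By the connectivity bound, the expected number of blocks that are not quiet is at most $T/(8B)$.

Condition on the history at the start of a live quiet block. By Step 1, the pair $(\varphi_j^t,\mathcal N_j^t)$ is independent of $z$ given the earlier view. Given this pair, the records seen in round $t$ take at most $(2K+1)^{|\mathcal N_j^t|}$ values. By the chain rule, the mutual information between $z$ and the agent's view, at any time in the block, is at most
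$$8(\gamma+1)Bb\le8\cdot10^{-6}K\le m/10 .$$

Apply Lemma 2 to the span of the restrictions of $q^t$ and $g$ to $J$. It gives $\mathbb E\langle z,x^t\rangle\ge m/16$ in each round, and hence $\mathbb E\langle z,D\rangle\ge Bm/16$. By (8) and Jensen's inequality, the conditional expected increase of $\Phi$ is at least
$$\frac{mB^2}{1536\,r^2}\ge\frac{108\,KB}T .$$

*Step 5: counting live blocks.* The potential never decreases between block boundaries, and its total increase is at most $(e^2-1)K$. So the expected number of live quiet blocks is at most $T/(16B)$. The expected number of live blocks is then at most
$$\frac T{16B}+\frac T{8B}\le\frac{3H}8 .$$

If $\max_iS_i<r$ at time $T$, then all $H$ blocks are live. This has probability at most $3/8$. In every case $\max_iS_i\ge0$ at time $T$, because $\Phi\ge K$. Therefore $\mathbb E\max_iS_i\ge r/2$ at time $T$.

*Step 6: the regret.* Write $\sum_tX_i^t=T/2+S_i/2+Q_i$. Each $Q_i$ is a sum of $T$ martingale differences, each conditionally confined to an interval of length one. Hoeffding's lemma gives
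$$\mathbb E\max_i(-Q_i)\le\sqrt{(T/2)\log K}.$$
Since the agent's expected total reward is at most $T/2$, this environment forces
$$R_j\ge r/4-\sqrt{T\log K}.$$

By (F1), independent fair bits force $R_j\ge c_1\sqrt{T\log K}$. Let $R$ be the larger of the regrets in these two environments. Then
$$R\ge c_1\sqrt{T\log K}\qquad\text{and}\qquad(1+1/c_1)R\ge r/4 .$$
Finally, $B\ge1$ and $b\le3\log K$ give
$$B\ge\frac{10^{-6}K}{6(\gamma+1)\log K}.$$
Substituting this into $r=10^{-3}\sqrt{BT}$ proves the theorem. $\blacksquare$
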